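\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{On the Complexity of Learning with Kernels:\\ A Short Proof of the Budget Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel methods can be sped up by reading only part of the kernel matrix.
Cesa-Bianchi, Mansour and Shamir proved lower bounds on the error this must
cause, one for the absolute loss under a norm constraint and one for general
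convex losses under soft regularization. We derive both from one short lemma.
Its proof compares a random block matrix with the matrix obtained by merging
two of its blocks, and uses only a union bound, convexity and symmetry. In
particular, it never analyzes what an adaptive algorithm has learned from its
queries. The resulting theorems have weaker hypotheses and better constants
than the originals, and they also hold when the budget is met only in
expectation.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In kernel learning, the input consists of examples
$(\bx_1,y_1),\ldots,(\bx_m,y_m)\in\sX\times\sY$ and a kernel $k$, which
together define the kernel matrix $K_{t,t'}=k(\bx_t,\bx_{t'})$. The task is to
find a coefficient vector $\balpha\in\reals^m$ that minimizes
\begin{equation}\label{eq:objective}
F_K(\balpha)=\frac1m\sum_{t=1}^m\ell\bigl(\balpha^\top K\be_t,y_t\bigr)
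+\frac{\lambda}{2}\,\balpha^\top K\balpha~,
\end{equation}
possibly subject to a bound on $\balpha^\top K\balpha$. Here $\be_t$ is the
$t$-th standard basis vector, $\lambda\ge0$, and $\ell$ is a real-valued loss,
convex in its first argument.

Since $K$ has $m^2$ entries, one would like to do this after reading only
$B\ll m^2$ of them. The main results of Cesa-Bianchi, Mansour and
Shamir~\cite[Theorems~1 and~2]{CMS} limit how well it can be done. They assume
$m\ge2^7d$ and $B<\frac{3}{50}d^2$, and state that every algorithm errs by at
least the following amount on some block matrix of rank at most $2d$:
\begin{itemize}
\item \emph{Norm constraint, absolute loss:} $1/(70\sqrt d)$.
\item \emph{Soft regularization, non-negative convex loss:} $\lambda d/60$
times a quantity measuring the non-linearity of the loss
(see~\eqref{eq:original} below).
\end{itemize}
We give a simpler, self-contained proof of both statements. It needs only
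$m\ge2d$ and $B<d^2/4$, and it replaces the constants $70$ and $60$ by $32$ and
$48$.

The difficulty in the original proof is adaptivity. On a random block matrix,
every answer changes the conditional distribution of the unread entries, and
this distribution has to be controlled throughout the run. We avoid this by
changing the order of events. We first let the algorithm run to completion on
one matrix. Only then do we pick two blocks at random and merge them. The
queries are already fixed and there are about $d^2/2$ pairs to pick from, so
the algorithm would probably have returned the same vector on the new matrix.
That vector cannot be right both for the two blocks and for their union.
Symmetry then turns an error on one pair into an error on $d/2$ pairs.

\subsection*{Related Work}

Much of our setup is taken from \cite{CMS}: block matrices with a constant
target value, the reduction to block sums, the contrast between a block and its
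two halves, and the use of strong convexity. What we replace is the random
construction and its analysis. In \cite{CMS} the blocks have random sizes and
positions, and the analysis has three parts. Lemma~3 there bounds the number of
blocks discovered, by tracking which blocks have been ruled out for each index.
Lemma~4 shows that the output is insensitive to undiscovered blocks. Lemma~5
controls the block sizes with Chernoff bounds. We use none of these lemmas.
The low-rank bound in \cite[Theorem~3]{CMS} concerns a different model and is
not treated here.

Bressan et al.~\cite{BCPV} adapt the construction of \cite{CMS} to correlation
clustering. Fern\'andez, Woodruff and Yasuda~\cite{FWY} prove a nearly tight
bound on the expected number of queries for kernel Ridge Regression. They too
use blocks of two sizes in ratio $1:2$, and they reduce to a single random
point by symmetry. Their criterion is relative error in the coefficient vector,
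so their theorem is different from those considered here. We know of no earlier
proof of the two theorems other than the original one.

Comparing an input with a random neighbor is a standard idea in query
complexity. It underlies Aaronson's relational adversary method~\cite{Aar}, a
classical analogue of a method of Ambainis~\cite{Amb}. Mande, Sanyal and
Zamaraev~\cite{MSZ} use the classical adversary method to show that exactly
learning a hidden matching takes quadratically many edge queries. Adding up
two-point bounds over many coordinates is the idea of Assouad's lemma (see
\cite{Yu}). Our contribution is a family of kernel matrices on which these two
ideas give the bounds of \cite{CMS} directly.

\subsection*{Paper Organization}

Section~\ref{sec:hard} describes the matrices and states the key lemma.
Section~\ref{sec:budget} states the two theorems and derives the rates in terms
of $B$. Section~\ref{sec:discussion} discusses an extension and what the
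argument leaves unresolved. The lemma and the theorems are proved in
Appendix~\ref{sec:proofs}.

\section{Hard Kernel Matrices}\label{sec:hard}

A partition of $\{1,\ldots,m\}$ into \emph{blocks} defines a matrix $K$, with
$K_{t,t'}=1$ if $t$ and $t'$ share a block and $K_{t,t'}=0$ otherwise. Writing
$\balpha(T)=\sum_{t\in T}\alpha_t$, we have
\begin{equation}\label{eq:sums}
\balpha^\top K\be_t=\balpha(T)\quad\text{for $t$ in block $T$},
\qquad\qquad
\balpha^\top K\balpha=\sum_{\text{blocks }T}\balpha(T)^2~.
\end{equation}
In particular, $K$ is positive semidefinite. As in \cite{CMS}, $\sK_{2d,m}$
denotes the set of such matrices with at most $2d$ blocks.

We need only a small part of this set. For $m\ge2d$, let
\begin{equation}\label{eq:p}
s=\Bigl\lfloor\frac{m}{2d}\Bigr\rfloor
\qquad\text{and}\qquad
p=\frac{m}{2ds}\in[1,2)~.
\end{equation}
Fix $2d$ disjoint subsets of $\{1,\ldots,m\}$ of size $s$, called \emph{cells}.
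The cells may be known to the algorithm.

\begin{definition}
A \emph{matching} is a non-empty set $M$ of disjoint unordered pairs of cells.
The matrix $K_M$ has the following blocks: the union of each pair in $M$ (a
\emph{double} block), each unpaired cell (a \emph{single} block), and one block
holding the indices outside the cells, if there are any.
\end{definition}

There are at most $2d-|M|+1\le2d$ blocks, so $K_M\in\sK_{2d,m}$.

An \emph{algorithm with budget $B$}, where $B$ is a positive integer, receives
the target values, reads at most $B$ entries of $K$, and returns a vector
$\balpha\in\reals^m$. It may be adaptive and randomized. In all our statements
the expectation is over its internal randomness, and can be dropped if the
algorithm is deterministic.

When all target values are equal, an optimal vector has one sum $a$ on every
single block and one sum $b$ on every double block. An algorithm that cannot
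tell which cells are paired cannot achieve this unless $b=2a$. The next lemma
makes this quantitative.

\begin{lemma}\label{lem:merge}
Let $m\ge2d$ and $B<d^2/4$. Given $a,b\in\reals$ and an even convex function
$h:\reals\to[0,\infty)$, define
\[
H_M(\balpha)=\sum_{\text{single blocks }T}h\bigl(\balpha(T)-a\bigr)
+\sum_{\text{double blocks }T}h\bigl(\balpha(T)-b\bigr)~.
\]
For any fixed target values and any algorithm with budget $B$, there is a
matching $M$ such that the vector $\balpha$ returned on $K_M$ satisfies
\[
\E\bigl[H_M(\balpha)\bigr]\ge\frac{3d}{8}\;h\Bigl(\frac{2a-b}{3}\Bigr)~.
\]
\end{lemma}

The proof is in Subsection~\ref{subsec:merge}. The two theorems below are the
cases where $h$ is a multiple of $|x|$ and a multiple of $x^2$.

\section{Budget Constraints}\label{sec:budget}

\subsection{Norm Constraint, Absolute Loss}

In this subsection $\ell(u,y)=|u-y|$ and $\lambda=0$. The algorithm competes
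with the vectors satisfying $\balpha^\top K\balpha\le2$, but its own output is
unconstrained.

\begin{theorem}\label{thm:abs}
Let $m\ge2d$ and $B<d^2/4$, and let all target values equal $1/\sqrt d$. For
any algorithm with budget $B$, there is a matrix $K\in\sK_{2d,m}$ on which its
output $\balpha$ satisfies
\[
\E\bigl[F_K(\balpha)\bigr]
-\min_{\bar\balpha\,:\,\bar\balpha^\top K\bar\balpha\le2}F_K(\bar\balpha)
~\ge~\frac{1}{32\sqrt d}~.
\]
\end{theorem}

This contains \cite[Theorem~1]{CMS}, and is proved in
Subsection~\ref{subsec:abs}. Choosing $d$ as small as possible gives the rate
of \cite[Corollary~1]{CMS}.

\begin{cor}\label{cor:rate}
If $B\le m^2/36$, then any algorithm with budget $B$ has expected error at
least $1/(56B^{1/4})$ on some $m\times m$ kernel matrix with target values in
$[-1,+1]$.
\end{cor}
\begin{proof}
Take $d=\lfloor2\sqrt B\rfloor+1$. Then $2\sqrt B<d\le3\sqrt B\le m/2$, and
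$32\sqrt3<56$.
\end{proof}

\subsection{Soft Regularization, General Losses}

Now let $\ell$ be any convex loss, let $\lambda>0$, and remove the norm
constraint. The error is
$\Delta_K(\balpha)=F_K(\balpha)-\min_{\bar\balpha}F_K(\bar\balpha)$.

\begin{theorem}\label{thm:loss}
Let $m\ge2d$ and $B<d^2/4$, and let all target values equal an arbitrary
$y\in\sY$. With $p$ as in \eqref{eq:p}, set
\[
u_1^*=\argmin_u\Bigl(\ell(u,y)+p\lambda d\,u^2\Bigr),
\qquad
u_2^*=\argmin_u\Bigl(\ell(u,y)+\frac{p\lambda d}{2}\,u^2\Bigr)~.
\]
For any algorithm with budget $B$, there is a matrix $K\in\sK_{2d,m}$ on which
its output $\balpha$ satisfies
\[
\E\bigl[\Delta_K(\balpha)\bigr]\ge\frac{\lambda d}{48}\,(2u_1^*-u_2^*)^2~.
\]
\end{theorem}

The proof is in Subsection~\ref{subsec:loss}. Since $p\in[1,2)$ depends only on
$m$ and $d$, we may choose the best $y$ for this $p$. This yields the lower
bound
\begin{equation}\label{eq:original}
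\frac{\lambda d}{48}\,\min_{p\in[\frac12,2]}\,\max_{y\in\sY}\,(2u_1^*-u_2^*)^2~,
\end{equation}
which is \cite[Theorem~2]{CMS} with $48$ in place of $60$. The rates for
specific losses follow by the same calculations as in
\cite[Corollaries~2--4]{CMS}.

\begin{cor}
For any algorithm with budget $B$, there are a kernel matrix and target values
for which $\E[\Delta_K(\balpha)]$ is at least
\begin{itemize}
\item $1/(2304\lambda\sqrt B)$ for the absolute loss with real targets, if
$B\le m^2/36$;
\item $1/384$ for the hinge loss $\max\{0,1-uy\}$, if $B\le1/(256\lambda^2)$
and $m\ge1/(2\lambda)$;
\item $2^{-16}L^{-3}$ for the squared loss $(u-y)^2$, if $m\ge6L/\lambda$,
where $L=\max\{1,\lambda\sqrt B\}$.
\end{itemize}
\end{cor}
\begin{proof}
Each choice of $d$ below satisfies $m\ge2d$ and $B<d^2/4$.

For the absolute loss, take $d$ as in Corollary~\ref{cor:rate} and
$y=1/(4\lambda d)$. Since $2p\lambda dy\le1$, we have $u_1^*=u_2^*=y$, and the
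bound is $1/(768\lambda d)$.

For the hinge loss, take $y=1$ and $d=\lfloor1/(4\lambda)\rfloor>1/(8\lambda)$.
Since $2p\lambda d\le1$, we have $u_1^*=u_2^*=1$, and the bound is
$\lambda d/48$.

For the squared loss, take $y=1$ and $d=\lfloor2L/\lambda\rfloor+1$, so that
$2L<\lambda d\le3L$. Then $u_1^*=1/(1+p\lambda d)$ and
$u_2^*=1/(1+p\lambda d/2)$. Hence $2u_1^*-u_2^*=u_1^*u_2^*\ge(7L)^{-2}$, and
the bound is at least $2L/\bigl(48(7L)^4\bigr)$.
\end{proof}

\section{Discussion and Open Questions}\label{sec:discussion}

The budget enters our argument once, in the union bound \eqref{eq:same}, which
is linear in the number of queries. All our statements therefore hold, with the
same constants, for algorithms that make at most $B$ queries \emph{in
expectation} on every input. This extension was among the questions listed in
\cite[Section~5]{CMS}.

Our argument gives the same rates as \cite{CMS}, so it does not decide whether
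the rate for the squared loss is tight. It also concerns only the error on the
training set, and it uses cells of exactly equal size. It would be interesting
to find an equally short argument for the generalization error with i.i.d.\
examples.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:merge}}\label{subsec:merge}

Let $\gamma=h\bigl(\frac{2a-b}{3}\bigr)$ and $r=\lceil d/2\rceil$. Since
$1\le B<d^2/4$, we have $r\ge2$. List the cells in uniformly random order as
$U_1,V_1,\ldots,U_d,V_d$, and form the matchings
\[
M=\bigl\{\{U_i,V_i\}:i<r\bigr\}
\qquad\text{and}\qquad
M'=\bigl\{\{U_i,V_i\}:i\le r\bigr\}~.
\]
Run the algorithm on $K_M$ and on $K_{M'}$ with the same random seed, drawn
independently of the list. Call the outputs $\balpha$ and $\balpha'$.

\paragraph{The two outputs are likely to agree.}
Condition on $M$ and the seed. This fixes all queries of the first run, while
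$\{U_r,V_r\}$ is still a uniformly random pair among the $2(d-r+1)\ge d+1$
cells unpaired in $M$. The two matrices differ only at entries with one index
in $U_r$ and the other in $V_r$, and a fixed entry has this form for at most
one pair. If the first run reads no such entry, the two runs are identical. By
a union bound,
\begin{equation}\label{eq:same}
\Pr(\balpha\ne\balpha')\le\frac{B}{\binom{d+1}{2}}\le\frac12~.
\end{equation}

\paragraph{When they agree, one of them errs on the $r$-th pair.}
Let
\[
X=h\bigl(\balpha(U_r)-a\bigr)+h\bigl(\balpha(V_r)-a\bigr)
\qquad\text{and}\qquad
X'=h\bigl(\balpha'(U_r\cup V_r)-b\bigr)~.
\]
If $\balpha=\balpha'$, the three numbers $a-\balpha(U_r)$, $a-\balpha(V_r)$ and
$\balpha'(U_r\cup V_r)-b$ add up to $2a-b$. As $h$ is even and convex, this
forces $X+X'\ge3\gamma$. Since $X,X'\ge0$ always, \eqref{eq:same} gives
\[
\E[X]+\E[X']\ge\frac{3\gamma}{2}~.
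\]

\paragraph{The $r$-th pair is typical.}
Swapping $(U_i,V_i)$ with $(U_r,V_r)$ preserves the distribution of the list.
For $i\ge r$ the swap leaves $M$, and hence $\balpha$, unchanged. So the single
blocks $U_i$ and $V_i$ together contribute $\E[X]$ to $\E[H_M(\balpha)]$. For
$i\le r$ the swap leaves $M'$ and $\balpha'$ unchanged, so the double block
$U_i\cup V_i$ contributes $\E[X']$ to $\E[H_{M'}(\balpha')]$. Therefore
\[
\E\bigl[H_M(\balpha)\bigr]+\E\bigl[H_{M'}(\balpha')\bigr]
~\ge~(d-r+1)\,\E[X]+r\,\E[X']
~\ge~\frac d2\cdot\frac{3\gamma}{2}~.
\]
One of the two terms on the left is at least $3d\gamma/8$. That term is an
average over matchings drawn independently of the seed, so some fixed matching
satisfies the same bound.
\qed

\subsection{Proof of Theorem~\ref{thm:abs}}\label{subsec:abs}

Let $y=1/\sqrt d$ and let $M$ be any matching. By \eqref{eq:sums}, a vector
with sum $y$ on every block of $K_M$ has zero loss and satisfies
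$\balpha^\top K_M\balpha\le2dy^2=2$. The constrained minimum is thus $0$, and
the error of an arbitrary $\balpha$ is
\[
F_{K_M}(\balpha)=\sum_{\text{blocks }T}\frac{|T|}{m}\,\bigl|\balpha(T)-y\bigr|~.
\]
Single and double blocks have $|T|/m\ge s/m\ge1/(4d)$. So the error is at least
$H_M(\balpha)$, with $a=b=y$ and $h(x)=|x|/(4d)$. By Lemma~\ref{lem:merge}, for
some $M$ its expectation is at least
\[
\frac{3d}{8}\cdot\frac{1}{4d}\cdot\frac{y}{3}=\frac{1}{32\sqrt d}~,
\]
as claimed.
\qed

\subsection{Proof of Theorem~\ref{thm:loss}}\label{subsec:loss}

For any matching $M$, \eqref{eq:sums} gives
\[
F_{K_M}(\balpha)=\sum_{\text{blocks }T}f_T\bigl(\balpha(T)\bigr),
\qquad\text{where}\quad
f_T(u)=\frac{|T|}{m}\,\ell(u,y)+\frac\lambda2\,u^2~.
\]
Each $f_T$ is $\lambda$-strongly convex, so it has a unique minimizer $u_T$.
The block sums can be chosen independently of each other, and hence
\[
\Delta_{K_M}(\balpha)
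=\sum_{\text{blocks }T}\Bigl(f_T\bigl(\balpha(T)\bigr)-f_T(u_T)\Bigr)
\ge\sum_{\text{blocks }T}\frac\lambda2\bigl(\balpha(T)-u_T\bigr)^2~.
\]
By \eqref{eq:p}, a single block has $|T|/m=1/(2pd)$ and so $u_T=u_1^*$. A
double block has $|T|/m=1/(pd)$ and so $u_T=u_2^*$. Thus the error is at least
$H_M(\balpha)$, with $a=u_1^*$, $b=u_2^*$ and $h(x)=\lambda x^2/2$. By
Lemma~\ref{lem:merge}, for some $M$ its expectation is at least
\[
\frac{3d}{8}\cdot\frac\lambda2\cdot\frac{(2u_1^*-u_2^*)^2}{9}
=\frac{\lambda d}{48}\,(2u_1^*-u_2^*)^2~,
\]
as claimed.
\qed

\end{document}
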